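# Covering Augmentation by Whole Edges: Sharp Bounds for Balanced Extensions of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covering augmentation raises the edge weights of a graph until it is uniformly dense, without changing its fractional arboricity. We study the version in which only whole edges and new vertices may be added. We prove that every simple graph with $n$ vertices and fractional arboricity $\sigma>1$ lies in a uniformly dense simple graph of fractional arboricity $\sigma$ with fewer than $n\max\{2,1/(\sigma-1)\}$ vertices. The same holds for maximum density and balanced graphs. In both cases the factor cannot be lowered on any interval of densities. To our knowledge, linear bounds were previously known only when the maximum density is large or close to 1. For maximum density strictly between 1 and $3/2$ we find the worst case exactly. We also give linear bounds for every fixed 2-density above 1, and for $r$-uniform hypergraphs of fixed density above $1/(r-1)$. Finding a smallest extension is NP-hard.

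keywords: Graphic Polymatroids, Fractional Arboricity, Balanced Graphs, Greedy Algorithm.

## 1 Introduction

Let $G(V,E)$ be a simple graph on $n$ vertices, and let $e(X)$ be the number of edges with both ends in $X\subseteq V$. The *maximum density*, the *fractional arboricity* and the *2-density* of $G$ are

$$\sigma_0(G)=\max_{|X|\ge1}\frac{e(X)}{|X|},\qquad \sigma_1(G)=\max_{|X|\ge2}\frac{e(X)}{|X|-1},\qquad \sigma_2(G)=\max_{|X|\ge3}\frac{e(X)-1}{|X|-2}.$$

Call $G$ *$\alpha$-balanced* if $X=V$ attains $\sigma_\alpha(G)$. The 0-balanced graphs are the balanced graphs of random graph theory. The 1-balanced graphs are also called *uniformly dense* or *strongly balanced* [2, 13]. In such a graph the all-ones vector is a base of the graphic polymatroid scaled by $\sigma_1(G)$.

The *covering augmentation* problem asks to raise the edge weights to such a base. Gabow [6] gave an efficient algorithm for it. Patkar and Narayanan [11] showed that a greedy algorithm solves it with $O(n)$ minimum cuts. The increments are in general fractions, so the result is a weighted graph.

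Suppose that the result must again be a simple unweighted graph. An *$\alpha$-balanced extension* of $G$ is an $\alpha$-balanced graph $F\supseteq G$ with $\sigma_\alpha(F)=\sigma_\alpha(G)$. Let $\mathrm{ext}_\alpha(G)$ be the least number of vertices of such an $F$. New vertices are usually needed, if only for reasons of divisibility.

Győri, Rothschild and Ruciński [9] proved that 0-balanced extensions always exist; see also Payan [12], who works with fractional arboricity. Ruciński and Vince [14] proved that $\mathrm{ext}_0(G)=O(n^2)$, and later [15] that the worst case is $\lfloor (n+3)^2/8\rfloor$ for large $n$. The extremal graphs have density tending to 1. For sufficiently dense graphs they obtained a linear bound, confirming a conjecture of Erdős [14]. Łuczak and Ruciński [10] treated densities close to 1. A linear bound was conjectured for all densities bounded away from 1 (see [10, 14]). As far as we know, the intermediate range has remained open.

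In this paper we prove the linear bound in the whole range and find the best constant. For $\alpha\in\{0,1\}$ and $\sigma=\sigma_\alpha(G)>1$ we show that

$$\mathrm{ext}_\alpha(G)<n\cdot\max\Big\{2,\ \frac1{\sigma-1}\Big\}.$$

Thus doubling the number of vertices suffices whenever $\sigma\ge 3/2$. The factor is approached arbitrarily closely near every real $\sigma>1$ (Corollary 2). For $\alpha=0$ and $1<\sigma<3/2$ we determine the worst case exactly, in terms of $n$, $\sigma$ and the order of a densest subgraph (Theorem 3). We also prove that

- deciding whether $\mathrm{ext}_\alpha(G)=n$ is NP-complete for $\alpha\in\{0,1\}$ (Theorem 4);
- $\mathrm{ext}_2(G)<13n+6n/(\sigma_2(G)-1)$ whenever $\sigma_2(G)>1$ (Theorem 5);
- an $r$-uniform hypergraph of maximum density $\sigma>1/(r-1)$ has a balanced extension with fewer than $2n+n/(\sigma-\frac1{r-1})$ vertices (Theorem 6).

Our starting point is a vertex version of the greedy algorithm of [11], which produces fewer than $n$ fractional increments. Realizing each increment by its own gadget would take quadratically many vertices in the worst case. We instead join all of them to one new path, at positions given by their prefix sums, so that each rounding error is passed along the path. Paths with evenly spaced attachments are a known way of building balanced graphs; see for example the rooted trees of Bukh and Conlon [1]. Here the spacing is uneven and is dictated by the greedy algorithm.

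## 2 Preliminaries and Notation

Throughout, $\sigma=p/q>1$ is a fraction in lowest terms, $\epsilon=\sigma-1$, and $\tau$ is a real number with $0\le\tau\le2\sigma-1$. We write $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. The *slack* of a vertex set $X$ in $G$ is

$$f_G(X)=\sigma|X|-\tau-e_G(X).$$

This function is submodular. The graph is *sparse* if $f_G(X)\ge0$ whenever $|X|\ge2$. The inequality is automatic for $|X|=2$. It also holds for singletons if $\tau\le\sigma$, and for the empty set if $\tau=0$. A set $T$ with $|T|\ge2$ is *tight* if $f_G(T)=0$. A sparse graph is *tight* if its vertex set is tight.

Take $\sigma=\sigma_\alpha(G)$, and take $\tau=0,\ \sigma,\ 2\sigma-1$ for $\alpha=0,1,2$ respectively. Then $G$ is sparse, and its $\alpha$-balanced extensions are exactly its tight supergraphs. A set $T$ attaining $\sigma_\alpha(G)$ is tight and satisfies

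$$q\le|T|,\qquad \sigma\le(|T|+1)/2\le|T|.$$

We use one existence result, and only for lower bounds.

**Proposition 1** (Ruciński and Vince [13]) *If $1\le v-1\le e\le\binom v2$, there is a 1-balanced graph with $v$ vertices and $e$ edges.*

Such a graph is also 0-balanced, since $(|X|-1)/(v-1)\le|X|/v$.

**Attaching a path.** A *list* is a sequence of entries $(z_0,\ell_0),\dots,(z_m,\ell_m)$, where $z_j\in V$ and $\ell_j\in[0,1]$ is the *load* of the entry. Put $L_j=\ell_0+\dots+\ell_j$. Suppose that $L_m=\epsilon t+1$ for an integer $t\ge1$. To *attach a path along the list*, add a path $u_1\dots u_t$ of new vertices and join each $z_j$ to $u_{\pi(j)}$, where

$$\pi(j)=\max\{1,\lceil (L_j-1)/\epsilon\rceil\}.$$

The map $\pi$ is nondecreasing and at most $t$.

**Lemma 1** *Let $P$ be a subpath, and let $I$ be a nonempty set of indices with $\pi$-values on $P$. Let $j=\min I$ and $j'=\max I$.*

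(a) *$\sum_{i\in I}\ell_i\le\epsilon|P|+1$.*

(b) *If $\ell_0=1$, then $L_{j'}-L_j\le\epsilon|P|$.*

**Proof:** Let $P=u_x\dots u_y$. Then $L_{j'}\le\epsilon y+1$. If $x\ge2$, then $L_j>\epsilon(x-1)+1$, so $L_{j'}-L_j<\epsilon|P|$. This gives (b), and (a) follows because $\ell_j\le1$. If $x=1$, then (a) is immediate, and (b) follows from $L_j\ge\ell_0$. **q.e.d.**

Let $F$ be the resulting graph. For $X\subseteq V(F)$, let $X_0=X\cap V$, and let $P$ range over the maximal subpaths contained in $X$. Let $I_P$ be the set of $j$ with $z_j\in X_0$ and $u_{\pi(j)}\in P$. Counting edges gives

$$f_F(X)=f_G(X_0)+\sum_P\big(\epsilon|P|+1-|I_P|\big).\tag{1}$$

In particular,

$$f_F(V(F))=f_G(V)-\sum_j(1-\ell_j).\tag{2}$$

If $X_0=\emptyset$ and $|X|\ge2$, then $X$ induces a forest, so $f_F(X)\ge2\sigma-1-\tau\ge0$. Such sets need no further checking.

## 3 Greedy Algorithm with a Rounding Path

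Let $G$ be sparse, and let $T$ be a tight set with $|T|\ge\sigma$. An *anchor* is an entry of load 1. Unless stated otherwise, the successive anchors of a list run cyclically through the vertices of $T$.

**Algorithm Greedy-Extension** (for $\tau\le\sigma$ and a prescribed order $N\ge n$)

*Step 1.* Set $S_0=T$. For $i=1,2,\dots$, while $S_{i-1}\ne V$:

- choose $v_i\notin S_{i-1}$;
- let $S_i$ be the largest minimizer of $f_G$ among the sets containing $S_{i-1}\cup\{v_i\}$;
- put $d_i=f_G(S_i)-f_G(S_{i-1})$ and $n_i=|S_i\setminus S_{i-1}|$.

*Step 2.* Join each $v_i$ to $\lfloor d_i\rfloor$ of its non-neighbours in $T$. Call the result $G'$, and put $c_i=d_i-\lfloor d_i\rfloor$.

*Step 3.* If $t=N-n$ is positive, attach a path of $t$ vertices to $G'$ along the following list:

- one anchor;
- the entries $(v_i,1-c_i)$ with $c_i>0$, in increasing order of $i$;
- as many further anchors as are needed to make the total load $\epsilon t+1$.

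We write $b$ for the number of iterations of Step 1, and call $v_i$ a *target* if $c_i>0$. Put $c(v_i)=c_i$, put $c(v)=0$ for all other vertices, and let $c(X)=\sum_{v\in X}c(v)$.

**Theorem 1** *Let $0\le\tau\le\sigma$, and let $G$ be sparse with a tight set $T$ such that $|T|\ge\sigma$. Let $N$ be any integer with*

$$q\mid N-|T|\qquad\text{and}\qquad N-|T|\ \ge\ \frac{\lceil\sigma\rceil-1}{\sigma-1}\,(n-|T|).$$

*Then **Greedy-Extension** returns a simple tight supergraph of $G$ with $N$ vertices.*

The divisibility condition is necessary, since $\sigma(N-|T|)$ is the number of edges of the extension that do not lie inside $T$. The theorem is proved in Sections 3.1 and 3.2. Given $T$, Step 1 takes only $O(\log n)$ maximum flow computations (Section 7.1).

**Corollary 1** *If $\alpha\in\{0,1\}$ and $\sigma=\sigma_\alpha(G)>1$, then $\mathrm{ext}_\alpha(G)<n\max\{2,1/(\sigma-1)\}$.*

**Proof:** Let $\kappa=(\lceil\sigma\rceil-1)/(\sigma-1)$. Then $\kappa=1/(\sigma-1)$ for $\sigma\le2$, and $\kappa\le2$ for $\sigma\ge2$. Let $T$ attain $\sigma_\alpha(G)$. The least $N$ allowed by Theorem 1 satisfies

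$$N<|T|+\kappa(n-|T|)+q\le\kappa(n-|T|)+2|T|\le n\max\{2,\kappa\}.$$

**q.e.d.**

### 3.1 Correctness of the Algorithm

The first lemma concerns Step 1 only and holds for all $\tau\le2\sigma-1$.

**Lemma 2**

(a) *$0\le d_i\le\sigma-e(v_i,T)$ and $d_i\equiv\sigma n_i\pmod 1$. Moreover $\sum_i d_i=f_G(V)$ and $\sum_i n_i=n-|T|$.*

(b) *For every $X\subseteq V$ and $0\le h\le b$,*

$$f_G(X)\ge f_G(X\cap S_h)+\sum_{i>h,\ v_i\in X}d_i .$$

**Proof:** No superset of $S_{i-1}$ has smaller slack than $S_{i-1}$. For $i=1$ this is sparsity, and for $i>1$ it follows from the choice of $S_{i-1}$. Hence $d_i\ge0$. Comparing $S_i$ with $S_{i-1}\cup\{v_i\}$ gives the upper bound on $d_i$. The rest of (a) follows from the definitions.

For (b), submodularity gives

$$f_G(X\cap S_i)-f_G(X\cap S_{i-1})\ \ge\ f_G\big((X\cap S_i)\cup S_{i-1}\big)-f_G(S_{i-1}).$$

The right side is nonnegative, and it is at least $d_i$ if $v_i\in X$. Sum over $i>h$. **q.e.d.**

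Step 2 can be carried out, because $v_i$ has $|T|-e(v_i,T)\ge d_i$ non-neighbours in $T$. Afterwards $f_{G'}(V)=c(V)$.

**Lemma 3** *Let $\tau\le\sigma$ and $\emptyset\ne X\subseteq V$. Let $h$ be the least index such that $X$ meets $S_h$. Then*

$$f_{G'}(X)\ge\sum_{i>h,\ v_i\in X}c_i .$$

*If $\tau=0$, then $f_{G'}(X)\ge c(X)$ for every $X\subseteq V$.*

**Proof:** Since $\tau\le\sigma$, we have $f_G(X\cap S_h)\ge0$. Apply Lemma 2(b). If $h\ge1$, then $X$ misses $T$ and Step 2 adds no edge inside $X$. If $h=0$, it adds at most $\sum_{v_i\in X}\lfloor d_i\rfloor$ such edges. When $\tau=0$, we can apply Lemma 2(b) with $h=0$ to every $X$, because the empty set also has slack 0. **q.e.d.**

So the slack of a set pays for the increments of all its targets, except possibly the first. The next proof shows that the path never charges the first one.

**Lemma 4** *If $t\ge1$ and the list of Step 3 exists, the output $F$ is simple and tight.*

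**Proof:** Each target occurs once in the list. By Lemma 1(a), at most $\sigma\le|T|$ anchors are joined to any one path vertex. They are consecutive among the anchors, so their vertices are distinct. Thus $F$ is simple.

Every entry satisfies $1-\ell_j=c(z_j)$. Hence (2) gives $f_F(V(F))=0$.

Now let $X_0\ne\emptyset$, and consider a term of (1) with $I_P\ne\emptyset$. Let $I_P^-$ be $I_P$ without its least element. Lemma 1(b) gives $\sum_{j\in I_P^-}\ell_j\le\epsilon|P|$, so

$$\epsilon|P|+1-|I_P|\ \ge\ -\sum_{j\in I_P^-}c(z_j).$$

Terms with $I_P=\emptyset$ are positive.

Let $h$ be as in Lemma 3 for the set $X_0$. Suppose that $h\ge1$ and that $v_h$ is a target in $X_0$. Then $X_0$ contains no vertex of $T$ and no $v_i$ with $i<h$. So the entry of $v_h$ is the least element of any $I_P$ that contains it. Therefore, in all cases, the sets $I_P^-$ contain only anchors and entries of targets $v_i\in X_0$ with $i>h$. Each target is counted at most once. By (1) and Lemma 3, $f_F(X)\ge0$. **q.e.d.**

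### 3.2 Bound on the Number of New Vertices

Let $\Lambda$ be the total load of the targets.

**Lemma 5** *$\Lambda\le(\lceil\sigma\rceil-\sigma)(n-|T|)$, and $\Lambda\equiv-\sigma(n-|T|)\pmod1$.*

**Proof:** By Lemma 2(a),

$$\Lambda=\sum_i(\lceil d_i\rceil-d_i)=\sum_i(\lceil\sigma n_i\rceil-\sigma n_i).$$

Now use $\lceil\sigma n_i\rceil\le\lceil\sigma\rceil n_i$ and $\sum_i n_i=n-|T|$. **q.e.d.**

**Proof of Theorem 1:** The inequality assumed for $N$ is equivalent to $\epsilon t\ge(\lceil\sigma\rceil-\sigma)(n-|T|)$. Hence $\epsilon t\ge\Lambda$. Moreover,

$$\epsilon t-\Lambda\equiv\sigma t+\sigma(n-|T|)=\sigma(N-|T|)\equiv0\pmod 1 .$$

If $t\ge1$, the list is completed by exactly $\epsilon t-\Lambda$ further anchors, and Lemma 4 applies. If $t=0$, there are no targets. Then $f_{G'}(V)=0$, and $G'$ is sparse by Lemma 3. **q.e.d.**

## 4 Sharpness of the Bounds

### 4.1 A Lower Bound

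**Theorem 2** *Let $0\le\tau\le2\sigma-1$. Take a tight graph on a vertex set $T$ with $|T|\ge\sigma$. Form $G$ by adding $n-|T|$ vertices, each adjacent to $\lfloor\sigma\rfloor$ vertices of $T$ and to nothing else. Then $G$ is sparse, and the order $N$ of any tight supergraph satisfies*

$$q\mid N-|T|\qquad\text{and}\qquad N-|T|\ \ge\ \frac{\lfloor\sigma\rfloor}{\sigma-1+1/q}\,(n-|T|).$$

**Proof:** Removing an added vertex from a set does not increase its slack. So any set of at least two vertices can be reduced in this way to a subset of $T$ with at least two vertices, or to a pair. Hence $G$ is sparse.

Let $F\supseteq G$ be tight. Then $f_F(T)=0$. For each component $C$ of $F-T$,

$$f_F(T\cup C)=\sigma|C|-e_F(C)-e_F(C,T)\ge0 .$$

These numbers sum to $f_F(V(F))=0$, so each of them is zero. In particular $q$ divides $|C|$. Since $C$ is connected, $e_F(C)\ge|C|-1\ge(1-1/q)|C|$. Therefore

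$$(\sigma-1+1/q)\,|C|\ \ge\ e_F(C,T)\ \ge\ \lfloor\sigma\rfloor\,|C\cap V|.$$

Sum over the components. **q.e.d.**

For non-integral $\sigma$, the coefficients in Theorems 1 and 2 differ only by the term $1/q$.

**Corollary 2** *Let $\alpha\in\{0,1\}$ and let $s>1$ be real. There is a sequence of graphs with $\sigma_\alpha(G)\to s$ and $\mathrm{ext}_\alpha(G)/n\to\max\{2,1/(s-1)\}$.*

**Proof:** Choose reduced fractions $\sigma=p/q\to s$ with $q\to\infty$. For large $q$, Proposition 1 gives a tight graph with $|T|=q+\alpha$ vertices and $p$ edges. Apply Theorem 2. If $s\ge3/2$, take $n=|T|+1$; then $N\ge|T|+q$. If $s<3/2$, take $n=q^2$; then $N\ge(n-|T|)/(\sigma-1+1/q)$. Corollary 1 gives the matching upper bounds. **q.e.d.**

### 4.2 The Exact Worst Case at Low Density

For small maximum density we can close the gap of $1/q$ by using several paths.

**Theorem 3** *Let $\sigma_0(G)=\sigma=1+a/q$ in lowest terms, with $1<\sigma<3/2$, and let $T$ attain $\sigma_0(G)$. Then*

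$$\mathrm{ext}_0(G)\le|T|+q\left\lceil\frac{n-|T|}{a+1}\right\rceil .$$

*Equality holds for the graphs of Theorem 2, for every choice of the tight graph on $T$ and every $n\ge|T|$.*

**Proof:** Here $\tau=0$. Run Steps 1 and 2. From the indices with $n_i=1$, form as many groups of size $a+1$ as possible. Put all remaining indices, if any, into one last group.

For a group, let $J=\sum n_i$, $\mu=\lceil J/(a+1)\rceil$ and $t=\mu q-J$. Since $q\ge2a+1>a+1$, we have $t\ge1$. We attach a path of $t$ vertices for this group. Its list consists of the targets of the group, with loads $1-c_i$, followed by anchors. The targets have total load $\sum\lceil\epsilon n_i\rceil-\epsilon J$. So the number of anchors required is the integer

$$\mu a+1-\sum\lceil\epsilon n_i\rceil ,$$

and we must check that it is nonnegative.

For a group of the first kind it is zero. For the last group we use

$$\lceil\epsilon x\rceil\le\frac{a}{a+1}\,x\qquad\text{for all integers }x\ge2 .$$

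This follows from $\lceil x/3\rceil\le x/2$ if $a=1$, and from $\lceil x/2\rceil\le2x/3$ if $a\ge2$. At most $a$ indices of the last group have $n_i=1$, so

$$\sum\lceil\epsilon n_i\rceil\le\frac{aJ}{a+1}+\frac a{a+1}<\mu a+1 .$$

The resulting graph is simple, as in Lemma 4. Formulas (1) and (2) remain valid when summed over all the paths, and (2) shows that the whole vertex set has slack 0. By Lemma 1(a), each term of (1) is at least $-\sum_{j\in I_P}c(z_j)$. The second statement of Lemma 3 then shows that the graph is sparse.

The order of the graph is $|T|+q\sum\mu$, and $\sum\mu=\lceil(n-|T|)/(a+1)\rceil$. Finally, for the graphs of Theorem 2 the integer $(N-|T|)/q$ is at least $(n-|T|)/(a+1)$. **q.e.d.**

For $a=1$, $|T|=q$ and odd $n-q$, the bound equals $q(n-q+3)/2$. The maximum of this expression over $q$ is $\lfloor(n+3)^2/8\rfloor$, the value found in [15].

### 4.3 Individual Graphs

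The bounds above concern the worst case. For a given graph the optimum is hard to compute, in contrast with the weighted problem.

**Theorem 4** *For $\alpha\in\{0,1\}$ it is NP-complete to decide whether $\mathrm{ext}_\alpha(G)=n$, even for graphs with $\sigma_\alpha(G)=43/6$.*

The proof is in Section 7.2.

## 5 Extensions for 2-Density and for Hypergraphs

### 5.1 The Full Range $\tau\le2\sigma-1$

When $\tau>\sigma$, singletons have negative slack, and the proof of Lemma 3 fails. We repair this by moving the anchors away from $G$.

**Theorem 5** *Let $0\le\tau\le2\sigma-1$, and let $G$ be sparse with a tight set $T$ such that $|T|\ge\sigma$. Then $G$ is an induced subgraph of a simple tight graph with fewer than $10n+3q+6n/\epsilon$ vertices. In particular, if $\sigma_2(G)>1$, then $\mathrm{ext}_2(G)<13n+6n/(\sigma_2(G)-1)$.*

Let $K=\lceil\sigma\rceil$, so that $2\le K\le n$. Call a list *spaced* if $\ell_0=1$ and $L_{j'}-L_j\ge K$ whenever $j<j'$ and $z_j=z_{j'}$.

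**Lemma 6** *Attaching a path along a spaced list creates no parallel edges. Every $X$ with $|X|\ge2$ and $|X_0|\le1$ has nonnegative slack.*

**Proof:** Since $K>\epsilon$, Lemma 1(b) excludes parallel edges. Let $|X_0|=1$, so that $f_G(X_0)=\sigma-\tau\ge-\epsilon$. It suffices to show that each term of (1) is at least $\epsilon$. This is clear if $|I_P|\le1$. Otherwise $|P|\ge2$, and Lemma 1(b) gives $2(|I_P|-1)\le\epsilon|P|$. So the term is at least $\epsilon|P|/2\ge\epsilon$. **q.e.d.**

**Proof of Theorem 5:** Let $t$ be the least integer with $\epsilon t\ge3Kn$ and $q\mid n-|T|+t$. Let $t'$ be the least multiple of $q$ exceeding $6n+q$. We will add $t+t'$ vertices. Since $K<\epsilon+2$, we have $t<3n+6n/\epsilon+q$. Also $t'\le6n+2q$, so the total order is as claimed. From $K\le2\lfloor\sigma\rfloor$ and $\epsilon<\lfloor\sigma\rfloor$ we get

$$\epsilon t+1<3Kn+\epsilon q+1\le\lfloor\sigma\rfloor\,t'.\tag{3}$$

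*First path.* Attach a path with vertex set $A$, where $|A|=t'$, along a list of $\epsilon t'+1$ anchors. Call the result $G^+$. The list is spaced because $|T|\ge K$. By Lemma 1(a), all terms of (1) are nonnegative. Together with Lemma 6, this shows that $G^+$ is sparse. The set $T^+=T\cup A$ is tight, and no vertex of $A$ has a neighbour outside $T^+$.

*Second path.* Run Step 1 on $G^+$, starting from $T^+$. This gives $v_i$ and $d_i\in[0,K]$ for $1\le i\le b$, where $b\le n$. We build a list whose anchors run cyclically through $A$. It begins with one anchor and continues with $K$ rounds. Each round consists of

$$(v_1,1-d_1/K),\ \text{anchor},\ \dots,\ (v_b,1-d_b/K),\ \text{anchor},$$

followed by $K$ more anchors.

The load so far is $1+K(2b+K)-\sum d_i$. This is at most $1+\epsilon t$, and it is congruent to $1+\epsilon t$ modulo 1 by Lemma 2(a). Complete the list with anchors and attach a path of $t$ vertices. The list is spaced. By (3), each vertex of $A$ receives at most $\lfloor\sigma\rfloor$ new edges. By (2), the whole vertex set of the resulting graph $F$ has slack 0.

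It remains to check sparsity. Let $|X|\ge3$ and $X_0=X\cap V(G^+)$. By Lemma 6 we may assume $|X_0|\ge2$.

*Case 1: $|X_0\cap T^+|\ge2$.* Lemma 2(b) with $h=0$ gives $f_{G^+}(X_0)\ge\sum_{v_i\in X_0}d_i$. By Lemma 1(a), the sum in (1) is at least $-\sum_{v_i\in X_0}K\cdot d_i/K$. So $f_F(X)\ge0$.

*Case 2: $X_0\cap A=\emptyset$.* No $I_P$ contains an anchor, and any two entries that are not anchors have an anchor between them. Lemma 1(b) gives $|I_P|-1\le\epsilon|P|$. Hence $f_F(X)\ge f_{G^+}(X_0)\ge0$.

*Case 3: $X_0\cap T^+=\{w\}$ with $w\in A$.* The vertex $w$ has no neighbour in $X_0$ and at most $\sigma$ neighbours on the second path. Hence $f_F(X)\ge f_F(X\setminus\{w\})$. The latter set is covered by Case 2 or by Lemma 6.

These cases are exhaustive. The last statement of the theorem follows from $q\le n$. **q.e.d.**

A term of order $n/\epsilon$ is necessary for 2-density as well. Apply Theorem 2 with $T$ a cycle of length $q+2$, whose 2-density is $1+1/q$. It gives $N-|T|\ge(n-|T|)/(2\epsilon)$.

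### 5.2 Uniform Hypergraphs

Maximum density and balanced extensions are defined for hypergraphs in the same way. Ruciński and Vince [14] proved that every $r$-uniform hypergraph has an $r$-uniform balanced extension. In this subsection $\tau=0$, and we allow $\sigma\le1$.

**Theorem 6** *Let $r\ge2$. A simple $r$-uniform hypergraph with $n$ vertices and maximum density $\sigma=p/q>1/(r-1)$ has a simple $r$-uniform balanced extension with fewer than $2n+n/(\sigma-\frac1{r-1})$ vertices.*

**Proof:** Let $T$ be a densest set. Then $|T|\ge\max\{q,r\}$ and $\binom{|T|}{r-1}\ge\sigma$. The slack is still submodular. So Steps 1 and 2 and Lemmas 2, 3 and 5 carry over, with "an edge from $v_i$ to $T$" meaning an edge made of $v_i$ and $r-1$ vertices of $T$. We obtain $G'$ with $f_{G'}(X)\ge c(X)$ for all $X$, with equality for $X=V$. The targets have loads $1-c_i<1$, so their total load satisfies $\Lambda\le n$.

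Divide the positive real axis into open *cells* of length $\sigma$. We lay open intervals end to end, starting at $x=0$. A *filler* is an interval of length 1. It meets at most $r$ cells, because $(r-1)\sigma>1$. For each target $v_i$ in turn, lay fillers as long as an interval of length $1-c_i$ at the current position would meet at least $r$ cells. Then lay that interval and assign it to $v_i$.

Each filler laid so far meets exactly $r$ cells, so it contains $r-1$ positive multiples of $\sigma$. After $g$ fillers, the position $x$ therefore satisfies

$$(r-1)\sigma g\le x\le g+\Lambda .$$

Hence the process stops, and at its end $x/\sigma\le\Lambda/(\sigma-\frac1{r-1})$. Let $t$ be the least integer with $t\ge x/\sigma$ and $q\mid n-|T|+t$. Then $n+t$ is below the stated bound. By Lemma 5, $\sigma t-x$ is an integer, and we cover the remaining length with fillers.

Create a new vertex for each of the first $t$ cells and a new edge for each interval. The edge consists of the cells that the interval meets, its target if it has one, and enough vertices of $T$ to reach size $r$.

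These edges can be chosen distinct. Each target occurs in only one of them. A filler that meets several cells is determined by those cells. At most $\sigma$ fillers lie within one cell, and we complete them by distinct $(r-1)$-subsets of $T$.

Let $X$ consist of a set $X_0$ of old vertices and a set $X_1$ of new ones. The intervals of the new edges inside $X$ are disjoint and lie in the closed cells of $X_1$. Their total length is thus at most $\sigma|X_1|$. So there are at most $\sigma|X_1|+c(X_0)$ such edges, and the slack of $X$ is at least $f_{G'}(X_0)-c(X_0)\ge0$. Equality holds throughout for the whole vertex set. **q.e.d.**

## 6 Conclusions

For maximum density and for fractional arboricity $\sigma>1$, covering augmentation by whole edges multiplies the order of a graph by less than $\max\{2,1/(\sigma-1)\}$, and this factor is best possible. We have not determined the best constants for 2-density or for hypergraphs. We also do not know the exact worst case at a general fixed rational density outside the range of Theorem 3.

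## 7 Appendix

### 7.1 Network Flow Model for Step 1

To minimize $f_G$ over the supersets of a set $B$, we use the network of [5, 11]. It has the following arcs:

- from the source to each vertex $v$, with capacity $\infty$ if $v\in B$ and $\deg(v)/2$ otherwise;
- from each vertex to the sink, with capacity $\sigma$;
- in both directions along each edge, with capacity $1/2$.

The cut whose source side contains exactly the vertices of $Y\supseteq B$ has capacity $|E|+\sigma|Y|-e(Y)$. So one maximum flow gives the largest minimizer.

The whole of Step 1 is a parametric cut problem in the sense of [7]. Order $V\setminus T$ as $w_1,w_2,\dots$, and let $M_j$ be the largest minimizer containing $T\cup\{w_1,\dots,w_j\}$. For $j<j'$, submodularity gives

$$f_G(M_j\cup M_{j'})\le f_G(M_{j'})+f_G(M_j)-f_G(M_j\cap M_{j'})\le f_G(M_{j'}),$$

so $M_j\subseteq M_{j'}$. If Step 1 always chooses the first available $w_j$, then $S_1,\dots,S_b$ are the distinct sets $M_j$.

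We compute these sets by bisection on $j$. Given $M_j$ and $M_{j'}$, merge $M_j$ into the source and $V\setminus M_{j'}$ into the sink, and solve for the middle index. At each depth the unmerged vertex sets are disjoint, so the networks combine into one of size $O(n+|E|)$. Thus $O(\log n)$ maximum flows suffice. After scaling by $2q$, the finite capacities are polynomially bounded integers.

Steps 2 and 3 take time linear in the size of the output. With the flow algorithm of [4], the extension of Corollary 1 is therefore found in randomized time almost linear in its size, once a densest set $T$ is known. For algorithms that compute fractional arboricity, see [3, 6].

### 7.2 Proof of Theorem 4

Sparsity can be tested by maximum flows, so the problem is in NP. We reduce from Exact Cover by 3-Sets [8]. After adding a disjoint triple if necessary, the universe $U$ has $6k$ elements.

Let $\sigma=43/6$ and $\tau=\alpha\sigma$. By Proposition 1 there is a tight graph on a set $T$ of $18+\alpha$ vertices, with 129 edges. Form $G$ by adding the following:

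- for each element of $U$, a vertex joined to 7 vertices of $T$;
- for each triple, a *block* consisting of a centre and five leaves. The centre is joined to its leaves and to the three elements of the triple. Each leaf is joined to 7 vertices of $T$.

A block has 6 vertices and meets 43 edges. So if $Y$ consists of $T$, some elements, and some blocks whose triples lie in $Y$, then $f_G(Y)=|Y\cap U|/6$. In particular, a tight supergraph on $V$ has exactly $k$ new edges.

Share each edge not inside $T$ among its ends outside $T$, as follows. An edge meeting $T$ goes to its other end. A leaf edge gives $1/6$ to the leaf and $5/6$ to the centre. An edge between a centre and an element goes to the centre. Each block vertex then receives $\sigma$, and each element receives $\sigma-1/6$.

Since no vertex receives more than $\sigma$, a set $X$ meeting $T$ has $f_G(X)\ge f_G(X\cap T)\ge0$. A set $X$ missing $T$ spans at most $4|X|$ edges, by charging leaf edges to the leaves and all other edges to centres. This is at most $\sigma(|X|-1)$ when $|X|\ge3$. Hence $G$ is sparse and $\sigma_\alpha(G)=\sigma$.

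Suppose that an exact cover exists. Join its $2k$ centres by a matching. Each new edge gives $1/2$ to each of its ends, and each of these centres passes $1/6$ to each of its three elements. Every vertex outside $T$ now receives exactly $\sigma$, and each centre is still charged at most four edges. The same argument shows that the new graph is sparse, and so it is tight.

Conversely, suppose that $k$ new edges make $G$ tight. Let $Y$ consist of $T$, the elements that are ends of new edges, and the blocks containing such ends together with their triples. All new edges lie inside $Y$, so $|Y\cap U|/6=f_G(Y)\ge k$. There are at most $2k$ ends, and each accounts for at most three elements of $Y$. Hence the ends lie in $2k$ blocks whose triples partition $U$. **q.e.d.**
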